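# A dichotomy for quantum advantage in learning from noisy experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with a perfect quantum memory can need exponentially fewer experiments than a learner who measures each sample at once. We characterize the noisy memories that keep this power. For every finite-dimensional noise channel acting independently on the stored sites, one of two things happens. Either two experiments solve a task that takes exponentially many conventional experiments, or no protocol using the memory, whatever its error correction, gains more than a polynomial advantage on efficiently preparable states. The first case occurs exactly when some ensemble has more Holevo information after the noise than accessible information before it. The same criterion governs noisy transducers. A constant versus exponential separation therefore survives any loss short of total, even for unentangled states and for classical light. Under depolarizing noise, the advantage outlasts the quantum capacity but ends before the noise breaks entanglement.

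## I. Introduction

An experiment can end in a measurement, or it can end with its output stored for later quantum processing. Huang et al. [1], building on [2–4], proved that storage can reduce the number of experiments from exponential in the system size $n$ to a constant. Their separations assume perfect storage. They asked whether a large advantage remains under realistic noise, and gave experimental evidence on up to 40 qubits.

The standard examples do not survive asymptotically. At any constant depolarizing rate, the two-copy protocols for purity testing and Pauli identification need exponentially many samples [5, 6]. Constant-copy advantages have since been recovered for specially structured states when the noise is weak or correctable [6, 7]. At high loss, a memory is known to lower the exponent of a channel-learning task, but the cost of that protocol is still exponential [8]. These results concern particular tasks and noise models. They do not tell us whether a given memory can make *any* exponentially hard learning task easy.

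In this article we answer that question for every finite-dimensional noise channel $\mathcal N$. Each experiment produces an unknown state $\rho$ of $n$ sites. We compare three scenarios.

- In a *conventional* experiment, the learner makes an arbitrary adaptive measurement on each noiseless copy of $\rho$.
- With a *noisy memory*, the learner may process each noiseless copy together with the memory and encode the result in any number of sites. Every stored site passes through $\mathcal N$ before the next experiment.
- With a *noisy transducer*, every site of every copy passes through $\mathcal N$ on its way into a perfect quantum computer.

Only the quantum-enhanced learners suffer noise in this comparison. We find that a single information-theoretic criterion decides whether they can still win.

## II. Provable advantage and its absence

Let $\mathsf E$ be a finite ensemble of states. Its accessible information $I_{\rm acc}(\mathsf E)$ is the most information about the label that a measurement can extract. This never exceeds its Holevo information $\chi(\mathsf E)$. We say that $\mathcal N$ has an **information gap** if

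$$\chi\big(\mathcal N^{\otimes m}(\mathsf E)\big)>I_{\rm acc}(\mathsf E) \tag{1}$$

for some $m\ge1$ and some ensemble $\mathsf E$ on $m$ sites. The theorems below are informal; the Supplementary information contains exact statements and full proofs.

**Theorem 1 (Dichotomy).** *Let $\mathcal N$ be any finite-dimensional channel.*

*(a) If $\mathcal N$ has an information gap, there is a task about efficiently preparable $n$-site states that requires $2^{\Omega(n)}$ conventional experiments. Two experiments solve it with a noisy memory, and a constant number solve it with a noisy transducer.*

*(b) If $\mathcal N$ has no information gap, every protocol using $T$ experiments and a noisy memory or transducer can be simulated, on all efficiently preparable states, by $\mathrm{poly}(n,T)$ conventional experiments.*

There is no intermediate case. A memory that gives any superpolynomial advantage on such states, however elaborate the protocol, also gives an exponential advantage by storing one unencoded copy.

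To prove (a), we mix products of states from $\mathsf E$ over a hidden classical code whose rate lies between the two sides of (1). Because the rate is below the noisy Holevo information, the noisy state occupies a small subspace. Because it is above the accessible information, the outcomes of a measurement look as though there were no code. The main difficulty is to choose few enough candidate codes that two copies can test all of them, and still enough that *every* single-copy measurement fails. Appendix C does this.

For (b), the conventional learner repeatedly makes the most informative measurement for its current posterior. Before long, little accessible information remains. Without a gap, little information can then pass through the noisy memory either, so the quantum-enhanced learner's output can be predicted. Appendix D gives the proof.

## III. Quantum advantage under specific noise

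Theorem 1 reduces the search for an exponential separation to a calculation on a few sites. For loss, one site and two states are enough. Two pure states with infidelity of order $\theta$ have accessible information $O(\theta)$. Their Holevo information is of order $\theta\log(1/\theta)$, and loss reduces it only by a constant factor.

**Theorem 2 (Arbitrary loss).** *Erasure, amplitude damping and dephasing have an information gap at every strength short of total, and the states in Theorem 1(a) can be taken unentangled. The same separation holds under arbitrary photon loss for mixtures of coherent states.*

*For each of these channels there is also a task of predicting an observable, announced after all measurements, that takes $2^{\Omega(n)}$ conventional experiments but only two noisy copies, a constant-depth measurement and polynomial classical time.*

For example, a transducer that loses 99.9% of its photons has no quantum capacity. It still gives a constant versus exponential advantage over arbitrary measurements on the unattenuated light.

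Noise may instead act at the source, so that both learners receive the same degraded state. In this case the criterion is elementary.

**Theorem 3 (Noisy sources).** *Suppose every site passes through a channel $\mathcal S$ before reaching either learner, and storage is perfect. If all outputs of $\mathcal S$ commute, quantum memory gives no advantage. Otherwise, two experiments solve a task about unentangled states that takes $2^{\Omega(n)}$ conventional experiments.*

This covers every depolarizing rate short of total, whereas the separations in [7] require a rate below a threshold. Theorems 2 and 3 are proved in Appendix E.

One might now expect every memory that preserves entanglement to be useful, a question raised in [8]. For learning efficiently preparable states, this is false. Let $\mathcal D_\lambda(X)=\lambda X+(1-\lambda)\operatorname{tr}(X)I/d$ act on a site of dimension $d$.

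**Theorem 4 (Depolarizing memories and transducers).** *There is a threshold $\lambda_d$ such that $\mathcal D_\lambda$ has an information gap for $\lambda>\lambda_d$ and has none for $\lambda<\lambda_d$. It satisfies*

$$\frac{\sqrt{13}-1}{6}\le\lambda_2\le\frac1{\sqrt3},\qquad \frac{1-o(1)}{\sqrt{2d}}\le\lambda_d\le\frac1{\sqrt{d+1}} .$$

For qubits the threshold lies between $0.434$ and $0.578$. The channel breaks entanglement only for $\lambda\le1/3$, and its quantum capacity vanishes for all $\lambda\le2/3$ [9]. Neither familiar boundary is the boundary for learning.

Appendix F proves more for qubits with $\lambda\le0.434$. Random single-qubit Pauli measurements on the clean copies estimate every joint observable of the noisy copies, with no more variance than a direct measurement of that observable.

## IV. Outlook

Exponential advantage in learning does not require a memory that can store a qubit faithfully. It requires only that, for some ensemble, the memory keep more Holevo information than a measurement would have extracted.

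Several questions remain. Criterion (1) allows arbitrary $m$, and we have not determined the exact depolarizing threshold. Theorem 1 counts experiments; we obtain polynomial running time only for the class of channels behind Theorem 2. The general simulation depends on the complexity of the unknown state, although the one in Appendix F does not. Finally, our hard states are designed, and the constant in the exponent can be very small at high noise. It would be valuable to find natural many-body systems in which the same mechanism operates.

# Supplementary information

- A. A brief review of the tools
- B. Mathematical framework for noisy experiments
- C. Exponential advantage from an information gap
- D. Simulating noisy experiments without a gap
- E. Learning under loss and under noise at the source
- F. Learning under depolarizing noise

## Appendix A: A brief review of the tools

Logarithms are natural, and TV denotes total variation distance. For an ensemble $\mathsf E=\{\pi_x,\omega_x\}$ with mean $\bar\omega$, define

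$$\chi(\mathsf E)=S(\bar\omega)-\sum_x\pi_xS(\omega_x)=\sum_x\pi_xD(\omega_x\|\bar\omega),\qquad I_{\rm acc}(\mathsf E)=\max_{\rm POVM}I(X;Y).$$

The maximum is attained by a POVM with finitely many rank-one elements [11]. We use four standard facts.

**Fact 1 (Holevo [10]).** $I_{\rm acc}\le\chi$, with equality exactly when the states of positive probability commute.

**Fact 2 (Pinsker).** $\frac12\|\rho-\sigma\|_1\le\sqrt{D(\rho\|\sigma)/2}$.

**Fact 3 (Symmetrization and contraction [12]).** Let $g,g_1,\dots,g_K$ be i.i.d., and let $\epsilon_j$ be independent uniform signs. For a bounded family of real functions $F_\xi$ and a 1-Lipschitz function $\varphi$,

$$\mathbb E\sup_\xi\Big[\frac1K\sum_j\varphi(F_\xi(g_j))-\mathbb E_g\,\varphi(F_\xi(g))\Big]\le\frac2K\,\mathbb E\sup_\xi\sum_j\epsilon_jF_\xi(g_j).$$

**Fact 4 (Matrix Bernstein [13, Theorem 6.6.1]).** Let $X_j$ be independent, mean-zero, Hermitian $D\times D$ matrices with $\|X_j\|\le\Lambda$ and $\|\sum_j\mathbb EX_j^2\|\le v$. Then

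$$\mathbb E\,\lambda_{\max}\Big(\sum_jX_j\Big)\le\sqrt{2v\log D}+\tfrac13\Lambda\log D.$$

We also need typical subspaces. Write $\tau=\bar\omega^{\otimes k}$ and $\omega_{\mathbf x}=\omega_{x_1}\otimes\cdots\otimes\omega_{x_k}$, where the $x_i$ are drawn independently from $\pi$. Put $S=S(\bar\omega)$ and $S'=\sum_x\pi_xS(\omega_x)$, so that $\chi=S-S'$.

**Lemma 1 (Typical subspaces).** *Fix $\delta>0$. There are projectors $\Pi$ and $\Pi_{\mathbf x}$, commuting with $\tau$ and $\omega_{\mathbf x}$ respectively, such that*

$$e^{-k(S+\delta)}\Pi\le\Pi\tau\Pi\le e^{-k(S-\delta)}\Pi,\qquad \Pi_{\mathbf x}\omega_{\mathbf x}\Pi_{\mathbf x}\le e^{-k(S'-\delta)}\Pi_{\mathbf x},\qquad \operatorname{rank}\Pi_{\mathbf x}\le e^{k(S'+\delta)},$$

$$\mathbb E_{\mathbf x}\big\|(I-\Pi\Pi_{\mathbf x})\,\omega_{\mathbf x}^{1/2}\big\|_2^2\le e^{-\Omega(k)}. \tag{A1}$$

*Proof.* Let $\Pi$ select the eigenvalues of $\tau$ in $[e^{-k(S+\delta)},e^{-k(S-\delta)}]$. Define $\Pi_{\mathbf x}$ likewise from $\omega_{\mathbf x}$ and $S'$. The first three bounds follow at once.

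The logarithm of an eigenvalue, sampled according to its weight, is a sum of $k$ bounded i.i.d. variables. Hoeffding's inequality therefore bounds both $\operatorname{tr}\tau(I-\Pi)$ and $\mathbb E_{\mathbf x}\operatorname{tr}\omega_{\mathbf x}(I-\Pi_{\mathbf x})$ by $e^{-\Omega(k)}$. Since $I-\Pi\Pi_{\mathbf x}=(I-\Pi)+\Pi(I-\Pi_{\mathbf x})$, the left side of (A1) is at most twice their sum. ∎

## Appendix B: Mathematical framework for noisy experiments

### B.1 Learning scenarios

A site is a copy of $\mathbb C^d$. The known channel $\mathcal N$ maps a site to a finite-dimensional output system. Classical memory, randomness and computation are free, and all measurements have finitely many outcomes.

- A **conventional learner** applies a POVM to each copy of $\rho$. The POVM may depend on all earlier outcomes.
- A **noisy-memory learner** runs for $T$ rounds. In each round it applies an instrument, chosen from its classical record, to a new copy of $\rho$ and its current memory. The instrument returns a classical outcome and any finite number of sites. Each returned site passes through $\mathcal N$, and the outputs form the next memory. Round $T$ returns only a classical outcome.
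- A **noisy-transducer learner** applies an arbitrary POVM to $(\mathcal N^{\otimes n}(\rho))^{\otimes T}$.

We write $p_\rho$ for the distribution of the learner's final classical output. Answering a question announced afterwards, as in [1], is classical processing of this output.

### B.2 Many-versus-one distinguishing tasks

Following [1, 4], draw a random index $j$, and let the unknown state be $\tau$ or $\rho_j$ with equal probability. The learner must decide which. In the *partially revealed* version, $j$ is announced after the last measurement. Write $M(\rho)$ for the outcome distribution of a POVM $M$.

**Lemma 2 (From one experiment to many).** *Suppose $\mathbb E_j\mathrm{TV}(M(\rho_j),M(\tau))\le\varepsilon$ for every POVM $M$. Then a conventional learner using $L$ experiments succeeds with probability at most $(1+L\varepsilon)/2$, even in the partially revealed task.*

*Proof.* For $0\le t\le L$, consider the run whose first $t$ copies are $\tau$ and whose other copies are $\rho_j$. Runs $t-1$ and $t$ differ only in copy $t$. In both, the POVM for that copy is chosen from a history independent of $j$. Their average distance is thus at most $\varepsilon$. Summing gives $\mathbb E_j\mathrm{TV}(p_{\rho_j},p_\tau)\le L\varepsilon$. Given $j$, the best success probability is $(1+\mathrm{TV}(p_{\rho_j},p_\tau))/2$. ∎

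### B.3 Related works

The closest learning result is that of Li, Ye and Deng [7]. They hide a classical code in unknown local bases and obtain constant-copy tests for separable states under weak noise. They also use a projection onto a span of typical subspaces, and algebraic-geometry codes for efficient testing. Their sources have constant depth, which ours do not. Chen et al. [8] use single-excitation encodings against loss. They find the boundary $\lambda=1/\sqrt3$ for Pauli channel learning with maximally entangled probes.

The difference between Holevo and accessible information underlies quantum data locking [14]. Regularized differences of this kind are upper bounds on locking and data-hiding capacities [15, 17]. Random codes give achievable rates for particular ensembles [16, 17], and single-photon encodings against loss appear in [15]. Theorem 1(a) needs a construction that works for *every* ensemble with a gap and withstands exponentially many adaptive measurements with the same hidden code.

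The dichotomy has a classical relative: a wiretap channel has positive secrecy capacity unless the eavesdropper's channel is less noisy than the receiver's [18]. Lemma 4 is a form of Wyner's soft covering [19]. The chain-rule argument in Appendix D resembles that of [20].

Appendix F uses the classical shadow estimator [21]. Its operator inequality is a variance-dominating signed lift, a type of certificate that Zhu and Wang used to compare a channel with its complement; see [22]. Here the comparison is with a measurement.

## Appendix C: Exponential advantage from an information gap

### C.1 Rigorous statement

**Theorem 5 (Amplifying a gap).** *Let $\mathsf E$ be a finite ensemble on a finite-dimensional space $\mathcal H$, with Holevo information $\chi$ and accessible information $I_{\rm acc}$. Let $\Phi_1,\dots,\Phi_T$ be finite-dimensional channels with input $\mathcal H$, and put $\chi_t=\chi(\Phi_t(\mathsf E))$. Suppose*

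$$\sum_{t=1}^T(\chi_t-I_{\rm acc})>\chi-I_{\rm acc}. \tag{C1}$$

*Then there is $c>0$ such that, for all large $k$, there are states $\tau$ and $\{\rho_j\}$ on $\mathcal H^{\otimes k}$ with the following properties. Each is a mixture of products of members of $\mathsf E$ and can be prepared with $O(k^2)$ gates.*

- ***Upper bound:*** *One projector accepts $\bigotimes_t\Phi_t^{\otimes k}(\rho_j)$ with probability at least $1-e^{-ck}$ for every $j$, and accepts $\bigotimes_t\Phi_t^{\otimes k}(\tau)$ with probability at most $e^{-ck}$.*
- ***Lower bound:*** *For uniform $j$, a conventional learner needs $\Omega(e^{ck})$ noiseless copies to distinguish $\rho_j$ from $\tau$ with probability $2/3$, even if $j$ is announced afterwards.*

Theorem 1(a) follows. Take $\mathsf E$ as in (1) and $k=\lfloor n/m\rfloor$, and put any spare sites in a fixed state. For a noisy memory, use $T=2$, $\Phi_1=\mathcal N^{\otimes m}$ and $\Phi_2=\mathrm{id}$. Then (C1) is exactly (1). For a noisy transducer, use $\Phi_t=\mathcal N^{\otimes m}$ for all $t$ and any integer

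$$T>\frac{\chi-I_{\rm acc}}{\chi(\mathcal N^{\otimes m}(\mathsf E))-I_{\rm acc}}.$$

### C.2 The separation instance

All quantities in (C1) are continuous in the weights $\pi_x$. For $I_{\rm acc}$, this holds because $H(X)$ and $H(X|Y)$ are continuous in $\pi$ uniformly over measurements. We may therefore take the weights to be multiples of $2^{-b}$. Repeating labels changes none of these quantities, so we assume that $x$ is uniform on $\{0,1\}^b$. We also restrict $\mathcal H$ to the support of $\bar\omega$.

Since $\chi_t\le\chi$, condition (C1) forces $\chi>I_{\rm acc}$. Choose $R$ and $\delta>0$ with

$$I_{\rm acc}<R<\chi,\qquad\sum_t(\chi_t-R)\ge\chi-R+(2T+5)\delta. \tag{C2}$$

Let $W$ be the power of two with $e^{kR}\le W<2e^{kR}$, and let $K=\lceil e^{k(\chi-R+4\delta)}\rceil$.

Identify label strings with the field $\mathbb F=\mathbb F_{2^{bk}}$. Let $U\subset\mathbb F$ consist of the strings supported on the first $\log_2W$ bits. This is possible for large $k$ because $R<\chi\le b\log2$. For a key $g=(a,a')\in\mathbb F^2$, define

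$$\mathbf x_g(u)=au+a',\qquad\rho_g=\frac1W\sum_{u\in U}\omega_{\mathbf x_g(u)},\qquad\tau=\bar\omega^{\otimes k}.$$

For uniform $g$, the codewords $\mathbf x_g(u)$ are uniform and pairwise independent. To prepare $\rho_g$, sample $u$, compute the codeword and prepare $k$ states of constant size. This takes $O(k^2)$ gates.

Draw independent uniform keys $g_1,\dots,g_K$ and set $\rho_j=\rho_{g_j}$. We prove both bounds on average over this draw, and then fix the keys.

### C.3 A constant upper bound for quantum-enhanced experiments

Apply Lemma 1 to each ensemble $\Phi_t(\mathsf E)$. Call the resulting projectors $\Pi^t,\Pi^t_{\mathbf x}$ and the entropies $S_t,S'_t$. Let $Q^t_{\mathbf x}$ project onto the range of $\Pi^t\Pi^t_{\mathbf x}$. Since $(I-Q^t_{\mathbf x})\Pi^t\Pi^t_{\mathbf x}=0$, estimate (A1) gives

$$\mathbb E_{\mathbf x}\operatorname{tr}\big[(I-Q^t_{\mathbf x})\,\Phi_t^{\otimes k}(\omega_{\mathbf x})\big]\le e^{-\Omega(k)}. \tag{C3}$$

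Let $Q$ project onto the span of the ranges of $\bigotimes_tQ^t_{\mathbf x_{g_j}(u_t)}$, over all $j\le K$ and $u_1,\dots,u_T\in U$. The learner accepts on the outcome $Q$.

Suppose the state is $\rho_j$. The received state is a uniform mixture, over $u_1,\dots,u_T$, of the corresponding product states. The projector $Q$ dominates each product projector used to define it. By (C3) and a union bound over $t$, the rejection probability has mean $e^{-\Omega(k)}$ over the keys.

Suppose the state is $\tau$. The range of $Q$ lies in that of $\bigotimes_t\Pi^t$, and its dimension is at most $KW^T\prod_te^{k(S'_t+\delta)}$. By (C2), the acceptance probability is at most

$$KW^T\prod_te^{k(S'_t+\delta)}e^{-k(S_t-\delta)}\le2^{T+1}e^{-k\delta}$$

for every choice of keys.

### C.4 An exponential lower bound for conventional experiments

We first treat a measurement chosen before the keys are drawn. We then make the bound uniform over measurements, since the learner knows the list of candidate keys.

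#### C.4.a A bound for one measurement

**Lemma 3 (A product majorant).** *There are $\alpha\in(1,2]$ and an operator $C\ge0$ on $\mathcal H$, with $\operatorname{tr}C<e^{R(\alpha-1)/\alpha}$, such that for every $k$ and every $M\ge0$ on $\mathcal H^{\otimes k}$,*

$$\big(\mathbb E_{\mathbf x}(\operatorname{tr}M\omega_{\mathbf x})^\alpha\big)^{1/\alpha}\le\operatorname{tr}(MC^{\otimes k}).$$

*Proof.* Let $f(M)$ be the left side for $k=1$. Take a POVM $\{M_y\}$ and put $q_y=\operatorname{tr}M_y\bar\omega$ and $\ell_{xy}=\operatorname{tr}(M_y\omega_x)/q_y$. Then $0\le\ell_{xy}\le2^b$ and $\mathbb E_x\ell_{xy}=1$. Taylor's theorem in $\alpha$ gives a constant $B$, depending only on $b$, such that

$$\ell^\alpha\le\ell+(\alpha-1)\ell\log\ell+B(\alpha-1)^2$$

throughout this range. Moreover, $\sum_yq_y\mathbb E_x\ell_{xy}\log\ell_{xy}=I(X;Y)\le I_{\rm acc}$. Using $z^{1/\alpha}\le1+(z-1)/\alpha$, we obtain

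$$\sum_yf(M_y)\le1+\frac{\alpha-1}{\alpha}\big(I_{\rm acc}+B(\alpha-1)\big). \tag{C4}$$

Fix $\alpha$ so that $I_{\rm acc}+B(\alpha-1)<R$.

For $A\ge0$, let $F(A)$ be the supremum of $\sum_yf(M_y)$ over finite decompositions $A=\sum_yM_y$ with $M_y\ge0$. It is finite because $f(M)\le\operatorname{tr}M$. It is also homogeneous and superadditive, and hence concave. At the interior point $I$ it therefore has a Hermitian supergradient $C$:

$$F(A)\le F(I)+\operatorname{tr}C(A-I).$$

Taking $A=0$ and $A=2I$ shows that $\operatorname{tr}C=F(I)$. Thus $0\le f(M)\le F(M)\le\operatorname{tr}CM$ for all $M\ge0$. This proves $C\ge0$ and the case $k=1$, while (C4) bounds the trace.

For larger $k$, fix $x_1,\dots,x_{k-1}$. Contracting $M$ with their states leaves a positive operator on the last factor. The case $k=1$ then gives

$$\mathbb E_{x_k}(\operatorname{tr}M\omega_{\mathbf x})^\alpha\le\big(\operatorname{tr}M(\omega_{x_1}\otimes\cdots\otimes\omega_{x_{k-1}}\otimes C)\big)^\alpha.$$

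Now apply the induction hypothesis to the positive operator $\operatorname{tr}_k[M(I\otimes C)]$. ∎

**Lemma 4 (Soft covering).** *For every POVM $\{M_y\}$ on $\mathcal H^{\otimes k}$,*

$$\mathbb E_g\sum_y|\operatorname{tr}M_y(\rho_g-\tau)|\le\varepsilon_0:=3W^{-(\alpha-1)/\alpha}(\operatorname{tr}C)^k=e^{-\Omega(k)}.$$

*Proof.* Fix $y$. The variables $Y_u=\operatorname{tr}M_y\omega_{\mathbf x_g(u)}$ are nonnegative, pairwise independent and identically distributed, with mean $\operatorname{tr}M_y\tau$. Put $v=(\mathbb EY_u^\alpha)^{1/\alpha}$ and $z=W^{1/\alpha}v$, and split $Y_u=Y_u1_{Y_u\le z}+Y_u1_{Y_u>z}$.

The first part has variance at most $z^{2-\alpha}v^\alpha$. The second has mean at most $z^{1-\alpha}v^\alpha$. Hence

$$\mathbb E\Big|\frac1W\sum_uY_u-\mathbb EY_u\Big|\le\sqrt{z^{2-\alpha}v^\alpha/W}+2z^{1-\alpha}v^\alpha=3W^{-(\alpha-1)/\alpha}v.$$

Bound $v$ by Lemma 3 and sum over $y$. ∎

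#### C.4.b A bound for all measurements at once

**Lemma 5 (Truncation).** *Put $\Lambda=e^{k(\chi-R+3\delta)}$. There are operators $\rho'_g$ with*

$$0\le\rho'_g\le\Lambda\tau,\qquad\mathbb E_g\rho'_g\le\tau,\qquad\varepsilon_1:=\mathbb E_g\|\rho_g-\rho'_g\|_1\le e^{-\Omega(k)}.$$

*Proof.* Apply Lemma 1 to $\mathsf E$. Set $\tilde\omega_{\mathbf x}=\Pi\Pi_{\mathbf x}\omega_{\mathbf x}\Pi_{\mathbf x}\Pi$ and $\tilde\rho_g=W^{-1}\sum_u\tilde\omega_{\mathbf x_g(u)}$. By Cauchy–Schwarz,

$$\|\omega_{\mathbf x}-\tilde\omega_{\mathbf x}\|_1\le2\|(I-\Pi\Pi_{\mathbf x})\omega_{\mathbf x}^{1/2}\|_2.$$

Thus (A1) gives $\mathbb E\|\rho_g-\tilde\rho_g\|_1\le e^{-\Omega(k)}$. We also have $\mathbb E\tilde\rho_g\le\Pi\tau\Pi\le\tau$.

Pairwise independence and $R+S'<S$ imply

$$\mathbb E\operatorname{tr}\tilde\rho_g^2\le\operatorname{tr}(\mathbb E\tilde\omega_{\mathbf x})^2+\frac1W\mathbb E\operatorname{tr}\tilde\omega_{\mathbf x}^2\le e^{-k(S-\delta)}+e^{-k(R+S'-\delta)}\le2e^{-k(R+S'-\delta)}.$$

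Obtain $\rho'_g$ from $\tilde\rho_g$ by setting to zero every eigenvalue above $\mu=e^{-k(R+S'-2\delta)}$. The removed trace is at most $\operatorname{tr}\tilde\rho_g^2/\mu$, which has mean at most $2e^{-k\delta}$. Finally, $\rho'_g\le\tilde\rho_g$ and $\rho'_g\le\mu\Pi\le\mu e^{k(S+\delta)}\tau=\Lambda\tau$. ∎

Let $A_g=\tau^{-1/2}\rho'_g\tau^{-1/2}$, so that $0\le A_g\le\Lambda I$ and $\mathbb EA_g^2\le\Lambda I$. With $\xi$ ranging over density matrices, define

$$Z=\sup_\xi\Big[\frac1K\sum_j(1-\operatorname{tr}\xi A_{g_j})_+-\mathbb E_g(1-\operatorname{tr}\xi A_g)_+\Big].$$

Put $D=(\dim\mathcal H)^k$. Since $\Lambda/K\le e^{-k\delta}$, Facts 3 and 4 give

$$\mathbb EZ\le\frac2K\,\mathbb E\,\lambda_{\max}\Big(\sum_j\epsilon_jA_{g_j}\Big)\le2\sqrt{\frac{2\Lambda\log D}{K}}+\frac{2\Lambda\log D}{3K}=e^{-\Omega(k)}. \tag{C5}$$

Now take any POVM $M$, possibly depending on all the keys. With $\xi_y=\tau^{1/2}M_y\tau^{1/2}/\operatorname{tr}M_y\tau$, we have

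$$\sum_y\big(\operatorname{tr}M_y(\tau-\rho'_g)\big)_+=\sum_y\operatorname{tr}(M_y\tau)\,(1-\operatorname{tr}\xi_yA_g)_+.$$

The left side differs from $\mathrm{TV}(M(\rho_g),M(\tau))$ by at most $\|\rho_g-\rho'_g\|_1$. The weights $\operatorname{tr}M_y\tau$ sum to one. Replacing the average over $j$ by an expectation over a fresh key $g$ therefore costs at most $Z$. Applying Lemma 4 to that expectation yields

$$\sup_M\frac1K\sum_j\mathrm{TV}(M(\rho_j),M(\tau))\le\frac1K\sum_j\|\rho_{g_j}-\rho'_{g_j}\|_1+Z+\varepsilon_1+\varepsilon_0. \tag{C6}$$

By Lemma 5 and (C5), the right side has mean $e^{-\Omega(k)}$.

#### C.4.c Combining the bounds

Add the left side of (C6) to the rejection probability from Section C.3, averaged over $j$. Both terms are nonnegative and their sum has mean $e^{-\Omega(k)}$. Fix keys for which the sum is at most its mean.

Discard each $j$ whose rejection probability exceeds twice the average. At least half the indices remain, so the left side of (C6) at most doubles. The upper bound now holds for every remaining $j$, and Lemma 2 gives the lower bound. This proves Theorem 5. ∎

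## Appendix D: Simulating noisy experiments without a gap

### D.1 Rigorous statement

**Theorem 6 (Conventional simulation).** *Suppose $\mathcal N$ has no information gap. Fix states $\rho_1,\dots,\rho_K$ with $K\ge2$, an error $\varepsilon>0$, and a noisy-memory or noisy-transducer learner using $T$ experiments. There is a conventional learner using at most*

$$L=\lceil T^2\log K/\varepsilon^2\rceil$$

*experiments whose output distribution on $\rho_j$ is within total variation distance $\varepsilon$ of $p_{\rho_j}$, for every $j$.*

To deduce Theorem 1(b), consider the states prepared by $G$ two-site gates on at most $G$ sites, including discarded ancillas. Approximating each gate to accuracy $\zeta/G$ gives a trace-norm $\zeta$-net with $\log K=O(G\log(G/\zeta))$, as in [1, Appendix F]. Replacing a state by its net point changes the two learners' outputs by at most $(L+T)\zeta$ in total. Taking $\zeta=\varepsilon/(L+T)$ shows that $\widetilde O(GT^2/\varepsilon^2)$ conventional experiments achieve error $2\varepsilon$ on all these states.

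### D.2 Encoding cannot create a gap

**Lemma 6.** *Suppose $\mathcal N$ has no gap. Let $\Phi$ apply an arbitrary instrument, keep its classical outcome, and send each output site through $\mathcal N$. Then $\chi(\Phi(\mathsf E))\le I_{\rm acc}(\mathsf E)$ for every ensemble $\mathsf E$.*

*Proof.* Given the outcome $Y=y$, let $\mathsf E_y$ be the posterior ensemble on the $m_y$ output sites before the noise. The chain rule and the absence of a gap give

$$\chi(\Phi(\mathsf E))=I(X;Y)+\mathbb E_y\,\chi(\mathcal N^{\otimes m_y}(\mathsf E_y))\le I(X;Y)+\mathbb E_yI_{\rm acc}(\mathsf E_y).$$

The right side is the information obtained by applying the instrument and then the best measurement for $\mathsf E_y$. Together these form one measurement on $\mathsf E$. ∎

**Lemma 7.** *For the learner in Theorem 6 and every ensemble $\mathsf E=\{\pi_x,\omega_x\}$ of input states,*

$$\sum_x\pi_x\mathrm{TV}(p_{\omega_x},p_{\bar\omega})\le T\sqrt{I_{\rm acc}(\mathsf E)/2}.$$

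*Proof.* By Lemma 6, Fact 2 and Jensen's inequality, every map $\Phi$ of the above form satisfies

$$\sum_x\pi_x\tfrac12\|\Phi(\omega_x)-\Phi(\bar\omega)\|_1\le\sqrt{I_{\rm acc}(\mathsf E)/2}. \tag{D1}$$

For a transducer, take $\Phi=\mathcal N^{\otimes n}$ and replace the $T$ copies one at a time.

For a memory, let run $t$ receive $\bar\omega$ in its first $t$ rounds and $\omega_x$ afterwards. Runs $t-1$ and $t$ differ only in copy $t$. Their first $t$ rounds, with the earlier copies fixed to $\bar\omega$, act on that copy as an instrument followed by memory noise. This map is independent of $x$ and has the form in Lemma 6. The later rounds apply the same channel in both runs, so they cannot increase the distance. Sum (D1) over $t$. ∎

### D.3 Proof of Theorem 6

First fix a prior on the index $J$. After a history $h$, let $\mathsf E_h$ be the posterior ensemble of the states $\rho_j$, with mean $\bar\rho_h$. In each experiment, measure a POVM attaining $I_{\rm acc}(\mathsf E_h)$. If $h_s$ is the history after $s$ experiments, the chain rule gives

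$$\sum_{s=0}^{L-1}\mathbb E\,I_{\rm acc}(\mathsf E_{h_s})=I(J;h_L)\le\log K.$$

The conventional learner chooses $s$ uniformly from $\{0,\dots,L-1\}$, performs $s$ such experiments, and classically samples from $p_{\bar\rho_{h_s}}$. By convexity and Lemma 7, its error averaged over the prior is at most

$$\mathbb E\,\mathrm{TV}(p_{\rho_J},p_{\bar\rho_{h_s}})\le T\sqrt{\frac{\log K}{2L}}\le\frac{\varepsilon}{\sqrt2}.$$

It remains to remove the prior. Let $V\subset\mathbb R^K$ contain the vectors $v$ for which some conventional learner, using at most $L$ experiments, has error at most $v_j$ on each $\rho_j$. This set is upward closed, and it is convex because learners can be mixed. If it missed the open set $\{v:v_j<\varepsilon\text{ for all }j\}$, a separating hyperplane would give a prior under which every learner has average error at least $\varepsilon$. This contradicts the last display. ∎

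## Appendix E: Learning under loss and under noise at the source

### E.1 An information gap at every loss rate

Call $\mathcal N$ **cold** if there are orthonormal input vectors $|0\rangle,|1\rangle$ and orthonormal output vectors $|e\rangle,|f\rangle$ with

$$\langle f|\mathcal N(|0\rangle\langle0|)|f\rangle=0,\qquad\gamma:=\langle f|\mathcal N(|1\rangle\langle0|)|e\rangle\ne0.$$

Such a channel never creates the excitation $f$ from $|0\rangle$, but transmits some coherence. Erasure with survival probability $\eta>0$ has $\gamma=\eta$, and amplitude damping has $\gamma=\sqrt\eta$. Incomplete dephasing is also cold, as are compositions of these channels in a common basis.

**Lemma 8.** *A cold channel has an information gap, witnessed by two pure states of one site.*

*Proof.* Let $V=|0\rangle\langle e|+|1\rangle\langle f|$. Follow $\mathcal N$ by the channel $X\mapsto VXV^\dagger+\operatorname{tr}[(I-V^\dagger V)X]\,|0\rangle\langle0|$, and call the resulting qubit channel $\mathcal N'$. It fixes $|0\rangle\langle0|$, so each of its Kraus operators maps $|0\rangle$ to a multiple of itself. Trace preservation then gives

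$$\mathcal N'(|0\rangle\langle0|)=|0\rangle\langle0|,\qquad\mathcal N'(|1\rangle\langle0|)=\gamma|1\rangle\langle0|. \tag{E1}$$

Put $\kappa=|\gamma|^2$ and $\nu=\langle1|\mathcal N'(|1\rangle\langle1|)|1\rangle$. Complete positivity implies $\nu\ge\kappa$.

Take the equally likely states $|\psi_\pm\rangle=\sqrt{1-\theta}\,|0\rangle\pm\sqrt\theta\,|1\rangle$. Each output has determinant $(\nu-\kappa)\theta+O(\theta^{3/2})$, while their mean has determinant $\nu\theta+O(\theta^2)$. A qubit state with determinant $a\theta+O(\theta^{3/2})$ has entropy $a\theta\log(1/\theta)+O(\theta)$. By data processing,

$$\chi(\mathcal N(\mathsf E))\ge\kappa\theta\log(1/\theta)-O(\theta).$$

For any measurement with outcome distributions $P_\pm$, the inequality $\log z\le z-1$ and monotonicity of fidelity give

$$I(X;Y)\le\sum_y\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum_y\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le2\big(1-|\langle\psi_+|\psi_-\rangle|\big). \tag{E2}$$

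Thus $I_{\rm acc}\le4\theta$, and (1) holds for small $\theta$. ∎

Because $m=1$, the states from Theorem 5 are fully separable.

For light, take the coherent states $|\pm\sqrt\theta\rangle$. Inequality (E2) again gives $I_{\rm acc}\le4\theta$. Loss with transmissivity $\eta>0$ maps them to $|\pm\sqrt{\eta\theta}\rangle$. The output Holevo information is the binary entropy of $(1-e^{-2\eta\theta})/2$, which is $\eta\theta\log(1/\theta)+O(\theta)$. The inputs and outputs each span two dimensions, so Theorem 5 applies. This proves the first part of Theorem 2.

### E.2 A polynomial-time protocol

**Theorem 7 (Predicting an observable through a cold channel).** *For every cold $\mathcal N$ and all large $n$, there are efficiently preparable states $\tau$ and $\rho_P$, indexed by a random key $P$, with the following properties. The support projector of $\rho_P$ has expectation $1$ in $\rho_P$ and $e^{-\Omega(n)}$ in $\tau$. The key is announced after all measurements.*

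- ***Upper bound:*** *Two copies, both sent through $\mathcal N$, suffice to distinguish $\rho_P$ from $\tau$ with error $e^{-\Omega(n)}$. The measurement acts on disjoint groups of constantly many sites. The classical processing takes polynomial time, given a polynomial-size description of a fixed code.*
- ***Lower bound:*** *A conventional learner needs $2^{\Omega(n)}$ noiseless copies to succeed with probability $2/3$.*

We use the following property of algebraic-geometry codes [23, 24].

**Fact 5.** For every even $s$ there is a geometric progression of lengths $k$ with the following property. For each integer $0<\mu<k$, there is a linear code $\mathcal C\subset\mathbb F_{2^s}^k$ of dimension at most $\mu+1$ and dual distance at least $\mu+2-2k/(2^{s/2}-1)$. Given a polynomial-size description of $\mathcal C$, one can list in polynomial time all codewords agreeing with a given word in more than $\sqrt{k\mu}$ positions.

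#### E.2.a The separation instance

Put $\beta=\kappa^2/2$. Choose an even constant $s$ with $s\beta\ge4$ and $2^{s/2}-1\ge8/\beta^2$. Take $\mu=\lfloor\beta^2k/2\rfloor$, so that the dual distance is at least $\beta^2k/4$.

Write each symbol as $s$ bits, and let $\mathcal C^\perp\subset\mathbb F_2^{sk}$ be the binary dual. Every binary functional on $\mathbb F_{2^s}$ has the form $z\mapsto\mathrm{Tr}(cz)$. Hence each word of $\mathcal C^\perp$ corresponds to a dual codeword over $\mathbb F_{2^s}$ with the same nonzero blocks. Its weight is zero or at least $\beta^2k/4$.

There are $k$ logical blocks, each with $s$ registers of $r$ qubits. The constant $r$ is chosen below, and a block has dimension $q=2^{rs}$. The key assigns to each register an independent, uniformly random, signed nonidentity Pauli operator $P_{il}$. Define

$$\rho_P=\mathbb E_{x\in\mathcal C}\bigotimes_{i,l}\frac{I+(-1)^{x_{il}}P_{il}}{2^r}=q^{-k}\sum_{y\in\mathcal C^\perp}P_y,\qquad\tau=q^{-k}I,$$

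where $P_y=\bigotimes_{i,l}P_{il}^{y_{il}}$. The support of $\rho_P$ has weight $|\mathcal C|/2^{sk}=e^{-\Omega(k)}$ in $\tau$.

The physical states represent each block by $q$ sites. The logical basis state $|a\rangle$ has site $a$ in $|1\rangle$ and the other sites in $|0\rangle$. Taking the largest allowed $k\le n/q$ and padding gives $k=\Omega(n)$.

#### E.2.b Upper bound

Convert $\mathcal N$ into $\mathcal N'$ on every site. Project each block onto its single-excitation subspace, and replace it by the maximally mixed logical state if this fails. By (E1), each logical block undergoes the channel

$$X\mapsto\kappa X+(\nu-\kappa)\operatorname{diag}(X)+(1-\nu)\operatorname{tr}(X)I/q.$$

This channel is unital, and it acts as the identity with probability $\kappa$, whatever the value of $q$.

Measure corresponding logical qubits of the two copies in the Bell basis. Once the key is known, the outcomes determine the eigenvalue $(-1)^{z_{il}}$ of each $P_{il}\otimes P_{il}$. Accept if $z$ agrees with a codeword in at least $\beta k$ blocks. Since $\beta k>\sqrt{k\mu}$, Fact 5 makes this test efficient.

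Under $\rho_P$, the two copies carry codewords $x$ and $x'$. Each block is intact in both with probability $\kappa^2=2\beta$, independently, and then $z_i=x_i+x'_i$. The test accepts with probability $1-e^{-\Omega(k)}$ by Hoeffding's inequality.

Under $\tau$, the word $z$ is uniform. A union bound over codewords and sets of positions bounds the acceptance probability by $2^{s(\mu+1)}2^k2^{-s\beta k}\le2^{s-k}$.

#### E.2.c Lower bound

We may restrict to rank-one POVMs on the logical space. For an outcome with unit vector $\phi$, the likelihood ratio of $\rho_P$ to $\tau$ is $1+\sum_{y\in\mathcal C^\perp\setminus\{0\}}\langle\phi|P_y|\phi\rangle$.

The random signs make different terms uncorrelated. In any state, the squared expectations of all Pauli operators on $w$ registers sum to at most $2^{rw}$. Consequently,

$$\mathbb E_P\Big(\sum_{y\in\mathcal C^\perp\setminus\{0\}}\langle\phi|P_y|\phi\rangle\Big)^2\le2^{sk}\Big(\frac{2^r}{4^r-1}\Big)^{\beta^2k/4}\le4^{-k}$$

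for a large enough constant $r$. Cauchy–Schwarz gives $\mathbb E_P\mathrm{TV}(M(\rho_P),M(\tau))\le2^{-k}$. Lemma 2 now completes the proof of Theorem 7, and hence of Theorem 2. ∎

### E.3 Proof of Theorem 3

If the outputs of $\mathcal S$ commute, then $\mathcal S^{\otimes n}(\rho)$ is always diagonal in one known product basis. Measuring in this basis loses nothing.

Otherwise, choose two noncommuting outputs with equal weights. Fact 1 gives $\chi>I_{\rm acc}$. Apply Theorem 5 with $T=2$ and $\Phi_1=\Phi_2=\mathrm{id}$. The resulting states are the images under $\mathcal S^{\otimes n}$ of efficiently preparable mixtures of product inputs. ∎

## Appendix F: Learning under depolarizing noise

For $\lambda'<\lambda$ we have $\mathcal D_{\lambda'}=\mathcal D_{\lambda'/\lambda}\circ\mathcal D_\lambda$. By data processing, a gap at $\lambda'$ implies a gap at $\lambda$. The threshold $\lambda_d$ therefore exists.

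### F.1 An upper bound on the threshold

Let $P_1,\dots,P_{d^2-1}$ be traceless Hermitian operators with $\operatorname{tr}P_aP_b=d\,\delta_{ab}$. For small $\epsilon$, take the uniform ensemble of states $(I\pm\epsilon P_a)/d$. After the noise, its Holevo information is $\lambda^2\epsilon^2/2+O(\epsilon^3)$.

Every unit vector satisfies $\sum_a\langle\phi|P_a|\phi\rangle^2=d-1$. Expanding the mutual information of a rank-one POVM thus gives $\epsilon^2/(2(d+1))+O(\epsilon^3)$, uniformly in the POVM. Hence there is a gap whenever $\lambda^2>1/(d+1)$.

### F.2 Classical shadows replace noisy quantum processing

Let $\{w_y,\phi_y\}$ be a finite weighted projective 3-design. Measure each site with the POVM $M_y=dw_y|\phi_y\rangle\langle\phi_y|$. For qubits, we may use a uniformly random Pauli measurement.

**Theorem 8 (Simulation with no increase in variance).** *Suppose*

$$2d(d+1)\lambda^2\le(d+2)(1-\lambda). \tag{F1}$$

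*For every Hermitian operator $H$ on any number $r$ of sites, there is a real function $h$ of the measurement outcomes such that, for every input state $\rho$,*

$$\mathbb Eh=\operatorname{tr}\big[H\,\mathcal D_\lambda^{\otimes r}(\rho)\big],\qquad\mathbb Eh^2\le\operatorname{tr}\big[H^2\,\mathcal D_\lambda^{\otimes r}(\rho)\big].$$

*Proof.* Single out the first site and write $H=I\otimes H_0+G$ with $\operatorname{tr}_1G=0$. On the remaining sites define the Hermitian operators

$$h_y=H_0+\lambda(d+1)\langle\phi_y|G|\phi_y\rangle.$$

We claim that

$$\sum_yM_y\otimes h_y=(\mathcal D_\lambda\otimes\mathrm{id})(H),\qquad\sum_yM_y\otimes h_y^2\le(\mathcal D_\lambda\otimes\mathrm{id})(H^2). \tag{F2}$$

The second Haar moment gives $\sum_yM_y\otimes\langle\phi_y|G|\phi_y\rangle=G/(d+1)$. This proves the equality. It also shows that the terms containing $H_0$ agree on the two sides of the inequality.

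Write $G=\sum_{a,b}|a\rangle\langle b|\otimes G_{ab}$ and $B=I\otimes\operatorname{tr}_1G^2$. The remaining term on the right is

$$\lambda G^2+\frac{1-\lambda}{d}B.$$

On the left, use the third Haar moment, which is the sum of six permutations divided by $d(d+1)(d+2)$. Three permutations contribute zero because $\operatorname{tr}_1G=0$. The other three give

$$\lambda^2\frac{d+1}{d+2}\,(B+G^2+\Gamma),\qquad\Gamma=\sum_{a,b,c}|b\rangle\langle c|\otimes G_{ac}G_{ba}.$$

For $v=\sum_b|b\rangle\otimes v_b$, Cauchy–Schwarz yields

$$\langle v|\Gamma|v\rangle=\sum_{a,b,c}\langle G_{ca}v_b,\,G_{ba}v_c\rangle\le\sum_{a,b,c}\|G_{ca}v_b\|^2=\langle v|B|v\rangle.$$

So the left term is at most $\lambda^2\frac{d+1}{d+2}(G^2+2B)$. The coefficient of $G^2$ is at most $\lambda$, and (F1) says that the coefficient of $B$ is at most $(1-\lambda)/d$. This proves (F2).

Apply the completely positive map $\mathcal D_\lambda$ to the next site in (F2), and repeat the construction for each $h_y$. After $r$ steps we have numbers $h(\mathbf y)$ with

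$$\sum_{\mathbf y}h(\mathbf y)M_{\mathbf y}=\mathcal D_\lambda^{\otimes r}(H),\qquad\sum_{\mathbf y}h(\mathbf y)^2M_{\mathbf y}\le\mathcal D_\lambda^{\otimes r}(H^2),$$

where $M_{\mathbf y}=\bigotimes_iM_{y_i}$. Take the trace against $\rho$ and use that $\mathcal D_\lambda$ is self-adjoint. ∎

### F.3 A lower bound on the threshold

Assume (F1). Let $0\le H\le I$ be the acceptance operator of a noisy-transducer learner using $T$ experiments. Apply Theorem 8 to the input $\rho^{\otimes T}$. It gives an unbiased estimate of the acceptance probability, with variance at most $1/4$, from $T$ conventional experiments. By Chebyshev's inequality, $O(T)$ conventional experiments estimate that probability to any fixed accuracy and confidence. No assumption on $\rho$ is needed.

If $\mathcal D_\lambda$ had an information gap, this would contradict the constant versus exponential separation of Theorem 1(a). Hence it has no gap, and Theorem 6 applies to noisy memories as well.

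For $d=2$, condition (F1) reads $3\lambda^2+\lambda\le1$, or $\lambda\le(\sqrt{13}-1)/6$. For large $d$, it holds up to $\lambda=(1-o(1))/\sqrt{2d}$. Together with Section F.1, this proves Theorem 4. ∎
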